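# Optimal squashing maps for Soft Actor-Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft Actor-Critic (SAC) keeps its actions in a box by passing a Gaussian through $\tanh$. The resulting actor objective is known to be convex when the critic is nearly flat on the scale of the temperature $\tau$. We ask how much of this restriction is caused by $\tanh$. For critics with slopes at most $G$ and Hessians at least $-LI$, we prove that some diffeomorphism onto the box makes the objective convex for all covariances if and only if $L\le\tau\,\ell_*(G/\tau)$. The function $\ell_*$ is explicit, positive and independent of the dimension. At the threshold the map is unique up to an affine change of variables, and it is never $\tanh$. For convex critics, soft clipping works at every temperature, whereas $\tanh$ needs $\tau\ge G$. Above the threshold, minimising the objective with small covariance is NP-hard for every map. We also find the asymptotically least approximation error that convexity forces, and prove an $\mathcal O(N^{-1/2})$ rate for mirror-descent SAC below the threshold.

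## 1. Introduction

In entropy-regularised reinforcement learning, the improved policy associated with a critic $Q$ is the Gibbs measure proportional to $e^{-Q/\tau}$. SAC (Haarnoja et al., 2018) fits an actor to this measure by gradient steps on a reverse Kullback–Leibler (KL) divergence. The actor draws a Gaussian vector and maps it into $(-1,1)^M$, almost always by $\tanh$.

Zorba and Valko (2026) gave a convergence analysis of this actor. They show that its objective is strongly convex when a Legendre-type operator applied to the critic has norm below $2\tau$. This condition forces every partial derivative of the critic to be smaller than $2\tau$ (Section 6). It therefore fails at low temperature for any fixed non-constant critic, even a linear one.

The Legendre operator and the constant $2$ both come from the identity $\tanh'=1-\tanh^2$. Zorba and Valko remark that much of their argument carries over to other bijections. This suggests a question: *which squashing map is best, and what restriction on the critic remains when the best one is used?*

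We answer it over all diffeomorphisms, including those that couple the coordinates. The restriction on the slope of the critic can be removed entirely. A restriction on its negative curvature remains, and we compute it exactly.

## 2. Related works

**Squashed Gaussian actors.** The closest work is Zorba and Valko (2026), who prove an $\mathcal O(N^{-1/5})$ rate up to approximation errors. We use their algorithm and their change of variables. Thilges et al. (2026) compare $\tanh$ with the error function through the tails of the unsquashed target. He et al. (2026) and Shamass (2026) study the effect of the $\tanh$ Jacobian on training. Soft clipping is due to Klimek and Perelstein (2020), who used it for Monte Carlo integration. We know of no earlier result that optimises the convexity of the actor objective over the map.

**Variational inference and sampling.** The Gaussian reverse KL objective is convex for log-concave targets (Challis and Barber, 2013). Kucukelbir et al. (2017) observe that the quality of a variational fit depends on the transformation used to remove constraints. Hsieh et al. (2018) show that a suitable mirror map exists for a given strongly log-concave target, and that the entropic map makes all Dirichlet laws log-concave. In our problem, one map must serve every critic in a nonparametric class.

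**Techniques.** In dimension one, the Hessian (4) below contains the expression in the spectral gap formula of Chen and Wang (1997); see Arnaudon et al. (2018) for higher dimensions. Our converse adapts Hörmander's $L^2$ method for the inequality of Brascamp and Lieb (1976), together with its equality case. Our hardness result is related to the local minima (Auer et al., 1996) and hardness (Šíma, 2002) of training one sigmoidal neuron, where there is no entropy term and no temperature threshold.

## 3. Contributions

- We find the exact range of temperatures in which some squashing map makes the actor objective convex, and classify the extremal maps (Theorem 1). Outside this range the objective is NP-hard to minimise at small covariance, whatever the map (Theorem 2).
- We show that a map which handles all convex critics of slope at most $K\tau$ misses the uniform target by at least $\frac M2\left(\log\frac{4\log K}{\pi e}-o(1)\right)$ in KL divergence. Soft clipping attains this bound (Theorem 3).
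- We prove an $\mathcal O(N^{-1/2})$ rate, up to approximation errors, everywhere strictly below the threshold. For convex critics this covers every temperature (Theorem 4).

## 4. Entropy Regularised MDPs

Let $(S,A,P,c,\gamma)$ be a discounted Markov decision process with Polish state space $S$, action space $A=(-1,1)^M$ and bounded cost $c$. Write $\Lambda$ for the uniform law on $A$ and $\mathrm H(\nu)=-\mathrm{KL}(\nu|\Lambda)$. For $\tau>0$, set

$$
V^\pi_\tau(s)=\mathbb E^\pi_s\sum_{n\ge0}\gamma^n\big(c(s_n,a_n)-\tau \mathrm H(\pi(\cdot|s_n))\big),\qquad
Q^\pi_\tau(s,a)=c(s,a)+\gamma\int V^\pi_\tau\,dP(\cdot|s,a).
$$

The initial state law is $\rho$. We write $V^\pi_\tau(\rho)=\int V^\pi_\tau\,d\rho$, and $d^\pi_\rho$ is the normalised discounted state occupancy. Note that $d^\pi_\rho\ge(1-\gamma)\rho$.

## 5. Soft Actor Critic and Mirror Descent

For bounded $Q:A\to\mathbb R$, let $\pi_Q$ be the probability measure proportional to $e^{-Q/\tau}\Lambda$. Given critic estimates $\widehat Q^n$ and a step size $0<\lambda\le1/\tau$, the mirror-descent targets are

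$$
\pi^n(\cdot|s)=\pi_{\bar Q^n(s,\cdot)},\qquad \bar Q^0=0,\qquad \bar Q^{n+1}=(1-\tau\lambda)\bar Q^n+\tau\lambda\widehat Q^n. \tag{1}
$$

The choice $\lambda=1/\tau$ gives the Gibbs target.

To compare maps we need a class of critics whose definition involves no map. For $G>0$ and $L\ge0$, let

$$
\mathcal C(G,L)=\{Q\in C^2(A):\ |\partial_iQ|\le G\text{ for all }i,\ \ \nabla^2Q\succeq-LI\}.
$$

This class is convex and contains $0$, so (1) preserves it. Only the ratios $K=G/\tau$ and $\ell=L/\tau$ will matter.

## 6. Policy Class

**Definition 1.** A *squashing map* is a $C^3$ diffeomorphism $T:\mathbb R^M\to A$ for which $W=-\log|\det DT|$ satisfies $|W(u)|\le Ce^{C|u|}$ for some $C$.

Let $Z$ be a standard Gaussian vector in $\mathbb R^M$. For an invertible matrix $B$, a change of variables gives

$$
\mathrm{KL}\big(T_\#\mathcal N(m,BB^\top)\,\big|\,\pi_Q\big)=\mathbb E F_Q(m+BZ)-\log|\det B|+c_Q,\qquad F_Q=\frac{Q\circ T}{\tau}+W. \tag{2}
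$$

The constant $c_Q$ does not depend on $T$, $m$ or $B$. For $Q=0$ it equals $\frac M2\log\frac2{\pi e}$.

**Definition 2.** A squashing map is *$(K,\ell)$-convexifying* if $m\mapsto\mathrm{KL}(T_\#\mathcal N(m,\sigma^2I)|\pi_Q)$ is convex for every $\sigma>0$ and every $Q\in\mathcal C(\tau K,\tau\ell)$.

**Lemma 1.** *For a squashing map $T$, the following are equivalent.*

(i) *$T$ is $(K,\ell)$-convexifying.*

(ii) *$F_Q$ is convex for every $Q\in\mathcal C(\tau K,\tau\ell)$.*

(iii) *At every point of $\mathbb R^M$ and for every vector $v$,*

$$
v^\top\nabla^2W\,v\ \ge\ K\sum_{i=1}^M|v^\top\nabla^2T_i\,v|+\ell\,|DT\,v|^2. \tag{3}
$$

The proof is in Appendix B. By (ii), Definition 2 is also equivalent to joint convexity of (2) in the mean and the Cholesky factor. It is thus exactly the condition needed for an actor that also learns its scale.

Coordinatewise maps are best described by their speed. A *profile* is a function $\theta\in C^2[-1,1]$ that is positive on $(-1,1)$ and vanishes at $\pm1$. Let $t'=\theta(t)$ with $t(0)=0$, and let $T_\theta$ apply $t$ to each coordinate. At $a=T_\theta(u)$ we have $\partial_iW=-\theta'(a_i)$, so $T_\theta$ is a squashing map. With $\Theta=\operatorname{diag}(\theta(a_i))$,

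$$
\nabla^2F_Q=\frac1\tau\,\Theta\,\nabla^2Q\,\Theta+\Theta\operatorname{diag}\Big(\frac{\theta'(a_i)\,\partial_iQ}{\tau}-\theta''(a_i)\Big). \tag{4}
$$

For these maps, condition (3) reads

$$
-\theta''-K|\theta'|\ \ge\ \ell\,\theta\qquad\text{on }[-1,1]. \tag{5}
$$

The profile $1-a^2$ gives $\tanh$. In that case (4) equals $\Theta^{1/2}(2I+\mathcal TQ/\tau)\Theta^{1/2}$, where $\mathcal T$ is the Legendre-type operator of Zorba and Valko. Their condition is

$$
R_{\widehat Q}:=\sup_{n,s,a}\big|\mathcal T\widehat Q^n(s,\cdot)(a)\big|_{\rm op}<2\tau. \tag{6}
$$

The diagonal entries of $\mathcal TQ$ are $\partial_i((1-a_i^2)\partial_iQ)$. Under (6), the function $(1-a_i^2)\partial_i\widehat Q^n$ is therefore Lipschitz in $a_i$. Its limits at $\pm1$ vanish because the critic is bounded. Integrating from the nearer endpoint gives $|\partial_i\widehat Q^n|\le R_{\widehat Q}<2\tau$.

## 7. Algorithm

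Fix a covariance $\Sigma\succ0$, features $x:S\to\mathbb R^{d\times M}$ with $|x(s)|_{\rm op}\le1$, and a bounded offset $b:S\to\mathbb R^M$. For $w$ in the Euclidean ball $\mathfrak B(\mathrm R)\subset\mathbb R^d$, set

$$
m_w(s)=b(s)+x(s)^\top w,\qquad \pi_w(\cdot|s)=T_\#\mathcal N(m_w(s),\Sigma),\qquad J_n(w)=\int\mathrm{KL}(\pi_w|\pi^n)(s)\,\rho_n(ds).
$$

Let $\rho_0=\rho$, $w^0\in\mathfrak B(\mathrm R)$ and $0<\chi\lambda\le1$.

> **Algorithm 1.** For $n=0,1,2,\dots$:
> 1. Obtain $\widehat Q^n$ and form $\pi^{n+1}$ by (1).
> 2. Set $\rho_{n+1}=(1-\chi\lambda)\rho_n+\chi\lambda\,d_\rho^{\pi_{w^n}}$.
> 3. Set $w^{n+1}=\mathcal P_{\mathfrak B(\mathrm R)}\big(w^n-h\nabla J_{n+1}(w^n)\big)$, where $\mathcal P$ is the Euclidean projection.

For $T=\tanh$ and $b=0$ this is the algorithm of Zorba and Valko. The next three assumptions are theirs, except that we allow any comparator in place of the optimal policy. Only Theorem 4 uses them.

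**Assumption 1.** For all $n$, $\sup|\widehat Q^n|\le\widehat Q_{\max}$ and $\sup|\widehat Q^n-Q_\tau^{\pi_{w^n}}|\le\varepsilon_{\rm crit}$, and $\widehat Q^n$ is $C^2$ in the action.

**Assumption 2.** The comparator policy $\pi^\dagger$ has bounded entropy, and $d_\rho^{\pi^\dagger}$ has a density in $L^2(\rho)$.

**Assumption 3.** The matrix $\int xx^\top d\rho$ is positive definite.

## 8. Main results

Define $\ell_*(K)$ and $\theta_K$ by the following table. The parameter $\omega$ is uniquely determined by $K$.

| Range | Parameter | $\ell_*(K)$ | $\theta_K(a)$ |
|---|---|---|---|
| $0<K<2$ | $K=2\omega\cot\omega$, $\ 0<\omega<\pi/2$ | $\omega^2/\sin^2\omega$ | $e^{K\lvert a\rvert/2}\sin(\omega(1-\lvert a\rvert))$ |
| $K=2$ | none | $1$ | $e^{\lvert a\rvert}(1-\lvert a\rvert)$ |
| $K>2$ | $K=2\omega\coth\omega$, $\ \omega>0$ | $\omega^2/\sinh^2\omega$ | $e^{K\lvert a\rvert/2}\sinh(\omega(1-\lvert a\rvert))$ |

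The function $\ell_*$ is positive and decreasing. It tends to $\pi^2/4$ as $K\to0$, and $\ell_*(K)\sim K^2e^{-K}$ as $K\to\infty$.

**Theorem 1.** *Let $M\ge1$, $K>0$ and $\ell\ge0$. A $(K,\ell)$-convexifying squashing map exists if and only if*

$$
\ell\le\ell_*(K).
$$

*The $(K,\ell_*(K))$-convexifying maps are exactly the maps $u\mapsto T_{\theta_K}(Bu+u_0)$ with $B$ invertible and $u_0\in\mathbb R^M$.*

The proof is in Appendix C.

Coupling the coordinates, for example by a fixed normalising flow, therefore cannot raise the threshold. Convex critics can be handled at every temperature. For $L>0$ there is a positive critical temperature, which is asymptotic to $G/\log(G/L)$ as $L\to0$ with $G$ fixed.

The next lemma compares two simpler maps with the optimum.

**Lemma 2.** *The map $\tanh$ is $(K,\ell)$-convexifying if and only if $K\le1$ and $\ell\le1+\sqrt{1-K^2}$. The coordinatewise soft clipping map*

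$$
t_K(u)=\frac1K\log\frac{\cosh(K(u+1)/2)}{\cosh(K(u-1)/2)} \tag{7}
$$

*is $(K,\ell)$-convexifying if and only if $\ell\le2K^2/\sinh^2K$.*

The proof is in Appendix B. Since $1-a^2$ is never a multiple of $\theta_K$, Theorem 1 shows that $\tanh$ is never optimal.

One might hope that the objective stays tractable after convexity is lost. When parameters are shared between states, it does not.

**Theorem 2.** *Fix a squashing map $T$ and a bounded $Q\in C^2(A)$ such that $F_Q$ is not convex. For every sufficiently small $\sigma>0$ there is $\varepsilon>0$ for which the following problem is NP-hard. Given a finite set $S$ and rational data $\rho,b,x,\mathrm R$, estimate*

$$
\min_{w\in\mathfrak B(\mathrm R)}\ \sum_{s\in S}\rho(s)\,\mathrm{KL}\big(T_\#\mathcal N(m_w(s),\sigma^2I)\,\big|\,\pi_Q\big)
$$

*to within $\varepsilon$. If $L>\tau\ell_*(G/\tau)$, then every squashing map admits such a critic in $\mathcal C(G,L)$.*

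The proof is in Appendix D.

For $\tanh$, the theorem already applies with $M=1$ and $Q(a)=Ga$ whenever $G>\tau$. The hard instances arise from exact critics: if $c(s,a)=Q(a)$ and $P(\cdot|s,a)=\rho$, then $Q^\pi_\tau$ equals $Q$ plus a constant for every actor $\pi$.

Changing the map also changes the policy class, so we ask what convexity costs in accuracy. Let $\mathcal E_M(K)$ be the infimum of $\mathrm{KL}(T_\#q|\Lambda)$ over all $(K,0)$-convexifying maps $T$ and all non-degenerate Gaussians $q$. This is the least error for the zero critic. Without the convexity requirement it would be zero, since a rescaled Gaussian distribution function maps a Gaussian to $\Lambda$.

**Theorem 3.** *As $K\to\infty$, uniformly in $M$,*

$$
\frac{\mathcal E_M(K)}M=\frac12\log\frac{4\log K}{\pi e}+o(1).
$$

*Soft clipping with $q=\mathcal N(0,I/(2\log K))$ attains this expansion.*

The proof is in Appendix E. In units of cost, the loss per coordinate is about $\frac\tau2\log\log(G/\tau)$, which vanishes as $\tau\to0$.

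Finally we return to Algorithm 1. Put $k_n(s,m)=\mathrm{KL}(T_\#\mathcal N(m,\Sigma)|\pi^n(\cdot|s))$ and

$$
\underline k_n(s)=\min\Big\{\inf_m k_n(s,m),\ \mathrm{KL}(\pi^\dagger|\pi^n)(s)\Big\},\qquad
\varepsilon^n_\dagger=\min_{\mathfrak B(\mathrm R)}J_n-\int\underline k_n\,d\rho_n .
$$

This error is non-negative and is at most the actor error $\min_{\mathfrak B(\mathrm R)}J_n$ of Zorba and Valko. It is zero if $\pi^\dagger$ is a squashed Gaussian policy with the same $T$ and $\Sigma$, and some $m_w$ minimises $k_n(s,\cdot)$ at every state.

**Theorem 4.** *Let Assumptions 1–3 hold, together with one of the following conditions.*

(a) *Every $\widehat Q^n(s,\cdot)$ lies in $\mathcal C(G,L)$, and $T=T_\theta$ is $(G/\tau,\ell')$-convexifying for some $\ell'>L/\tau$.*

(b) *$T=T_\theta=\tanh$ and (6) holds.*

*Let $\beta=\sup|\theta\theta''|+2\widehat Q_{\max}|\Sigma^{-1}|_{\rm op}/\tau$ and $0<h\le1/\beta$. There is a constant $C$, independent of $N$ and $\lambda$, such that for all $N\ge1$,*

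$$
\frac1N\sum_{n<N}\Big(V_\tau^{\pi_{w^n}}(\rho)-V_\tau^{\pi^\dagger}(\rho)\Big)\le C\Big(\frac1{\lambda N}+\lambda+\varepsilon_{\rm crit}+\frac1N\sum_{n<N}(\varepsilon_\dagger^n)^{1/2}\Big).
$$

The proof is in Appendix F.

Taking $\lambda$ of order $N^{-1/2}$ gives the rate $\mathcal O(N^{-1/2})$. By Theorem 1, a map satisfying (a) exists exactly when $L<\tau\ell_*(G/\tau)$. Case (b) improves the rate $N^{-1/5}$ in the original setting.

**Remark 1.** The critic depends on $T$ through the entropy, so we check that (a) can hold for exact critics at every temperature. Suppose that $c(s,\cdot)\in\mathcal C(G_0,0)$ and that $P$ is affine in the action. Take

$$
G=G_0+\frac{\gamma(\sup|c|+\tau M)}{1-\gamma},
$$

the map (7), $b=0$, $\mathrm R\le1$ and $\Sigma=\sigma^2I$ with $\sigma\le1/K$.

By (10) below, the state-dependent part of the negative entropy is $\sum_i\mathbb E\log(1+\cosh Ku_i/\cosh K)$, where $u_i\sim\mathcal N(m_w(s)_i,\sigma^2)$. Each summand lies in $[0,\log2+\mathbb E|Z_1|]\subset[0,2]$. Hence $V_\tau^{\pi_w}$ has oscillation at most $2(\sup|c|+\tau M)/(1-\gamma)$. The affine function $a\mapsto\int V_\tau^{\pi_w}dP(\cdot|s,a)$ has slopes at most half of this. Thus $Q_\tau^{\pi_w}(s,\cdot)\in\mathcal C(G,0)$, and Lemma 2 gives (a).

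## 9. Conclusion and limitations

For convex Lipschitz critics, the need for a high temperature is caused by $\tanh$, and soft clipping removes it. For non-convex critics a sharp restriction remains, whichever map is used.

The converse in Theorem 1 concerns maps that work for all covariances, and Theorem 2 concerns small covariances. Neither excludes a map tuned to one large covariance. Soft clipping penalises means far outside the box at a rate close to $G$, which may be unsuitable for features that rely on saturation. Theorem 4 is a population-level result whose constant depends on $\tau$. We do not know the threshold for action sets other than boxes.

## Appendix A. Background

**The $L^2$ method.** Let $F\in C^2(\mathbb R^M)$, let $\nu=e^{-F}du$ be a finite measure, and let $\mathcal L=\Delta-\nabla F\cdot\nabla$. For $\psi\in C_c^\infty$, integration by parts gives Bochner's identity

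$$
\int(\mathcal L\psi)^2d\nu=\int\big(|\nabla^2\psi|_{\rm HS}^2+\nabla\psi^\top\nabla^2F\,\nabla\psi\big)d\nu. \tag{8}
$$

The set $\mathcal LC_c^\infty$ is dense in the mean-zero subspace of $L^2(\nu)$ (Cordero-Erausquin et al., 2004). We recall the argument. If $g\in L^2(\nu)$ is orthogonal to this set, then $p=ge^{-F}$ solves $\Delta p=-\operatorname{div}(p\nabla F)$, so $g\in H^1_{\rm loc}$. For a cutoff $\phi$, testing against $\phi^2g$ gives $\int|\nabla(\phi g)|^2d\nu=\int g^2|\nabla\phi|^2d\nu$. Dilating $\phi$ shows that $g$ is constant.

**Two Gaussian inequalities.** For $f\in C^1(\mathbb R^M;\mathbb R^k)$ and a symmetric matrix $H$,

$$
\mathbb E|f(Z)-\mathbb Ef(Z)|\le\frac\pi2\,\mathbb E|Df(Z)|_{\rm HS},\qquad \mathbb E|Z^\top HZ|\ge\frac19|H|_{\rm HS}. \tag{9}
$$

The first is the Maurey–Pisier inequality (Pisier, 1986). Finiteness of its right side implies that $f(Z)$ is integrable. For the second, $X=Z^\top HZ$ satisfies $\|X\|_4\le3\|X\|_2$ by hypercontractivity (Janson, 1997, Chapter 5). Hölder's inequality then gives $\|X\|_2\le9\|X\|_1$, and $\|X\|_2\ge|H|_{\rm HS}$.

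**Maximum cut.** There is $c_0>0$ such that it is NP-hard to estimate the maximum cut of a 3-regular graph on $d$ vertices to within $c_0d$ (Berman and Karpinski, 1999).

## Appendix B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* By (2), (ii) implies (i). Letting $\sigma\to0$ gives the converse, by dominated convergence. The identity

$$
\nabla^2F_Q=\nabla^2W+\frac1\tau\Big(\sum_i\partial_iQ\,\nabla^2T_i+DT^\top\nabla^2Q\,DT\Big)
$$

shows that (iii) implies (ii).

Assume (ii) and fix $u$. For $|g|_\infty<K$ and small $\delta>0$, the critic

$$
Q(a)=\tau\,g\cdot a+\tau\ell\delta^2\sum_i\cos\frac{a_i-T_i(u)}\delta
$$

lies in $\mathcal C(\tau K,\tau\ell)$. At $T(u)$ its gradient is $\tau g$ and its Hessian is $-\tau\ell I$. Taking the infimum over $g$ in $v^\top\nabla^2F_Q(u)\,v\ge0$ gives (3). ∎

*Proof of Lemma 2.* For $\tanh$, (5) reads $2-2Ka\ge\ell(1-a^2)$ on $[0,1]$. At $a=1$ this forces $K\le1$. For $\ell=1+\sqrt{1-K^2}$, the difference of the two sides is $\ell(a-K/\ell)^2$. It has a double zero in $(0,1]$, so this value of $\ell$ is the largest admissible one.

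For (7), direct calculation gives

$$
t_K'(u)=\frac{\sinh K}{\cosh Ku+\cosh K}=\frac{\cosh K-\cosh(Kt_K(u))}{\sinh K}. \tag{10}
$$

The profile is thus $(\cosh K-\cosh Ka)/\sinh K$. With $y=e^{K|a|}\in[1,e^K]$, condition (5) becomes

$$
K^2\ge\ell\big(y\cosh K-(y^2+1)/2\big).
$$

The bracket is largest at $y=\cosh K$, where it equals $\frac12\sinh^2K$. ∎

## Appendix C. Proof of Theorem 1

Write $\theta=\theta_K$ and $\ell_*=\ell_*(K)$.

**Existence.** On $[0,1]$ we have $\theta=e^{Ka/2}y$. In each row of the table, $y$ is positive on $[0,1)$ and

$$
y''=(K^2/4-\ell_*)y,\qquad y'(0)=-Ky(0)/2,\qquad y(1)=0.
$$

Hence $\theta''-K\theta'+\ell_*\theta=0$ on $[0,1]$ and $\theta'(0)=0$. The even extension is therefore $C^2$ and is a profile. Since $(e^{-Ka}\theta')'=-\ell_*e^{-Ka}\theta\le0$, we have $\theta'\le0$ on $[0,1]$. It follows that

$$
-\theta''-K|\theta'|=\ell_*\theta\qquad\text{on }[-1,1]. \tag{11}
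$$

By (5), $T_\theta$ is $(K,\ell)$-convexifying for every $\ell\le\ell_*$. By Lemma 1(ii), precomposition with an invertible affine map preserves this property.

**Necessity.** Let $T$ be any $(K,\ell)$-convexifying map with $\ell\ge\ell_*$. We test it against smooth approximations of the critic $G|a_1|$. On $[-1,1]$ define

$$
U_n(a)=K\sqrt{a^2+n^{-2}},\qquad f_n=U_n'\theta-\theta',\qquad r_n=(K-|U_n'|)\,|\theta'|.
$$

Since $U_n'\theta'\le0$, equation (11) gives

$$
f_n'=(U_n''+\ell_*)\theta+r_n. \tag{12}
$$

Moreover $r_n\to0$ uniformly, because $\theta'(0)=0$ and $|U_n'|\to K$ uniformly away from $0$.

From now on these functions and their derivatives are evaluated at $T_1(u)$. Let $F_n=U_n+W$ and $\nu_n=e^{-F_n}du$, and let $\mathcal L_n$ be the corresponding operator. The map $T$ pushes $\nu_n$ forward to $e^{-U_n(a_1)}da$. In the variable $a_1$ we have $f_ne^{-U_n}=-(\theta e^{-U_n})'$, and $\theta(\pm1)=0$. Integration by parts therefore yields

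$$
\int f_n\,d\nu_n=0,\qquad\int f_n^2\,d\nu_n=\int f_n'\theta\,d\nu_n. \tag{13}
$$

By Appendix A, we can choose $\psi_n\in C_c^\infty$ with $\int(\mathcal L_n\psi_n+f_n)^2d\nu_n\le1/n$. Set $\xi^n=DT\,\nabla\psi_n$. Since $|U_n'|\le K$, condition (3) gives

$$
\nabla\psi_n^\top\nabla^2F_n\,\nabla\psi_n\ \ge\ \ell|\xi^n|^2+U_n''(\xi^n_1)^2.
$$

Also $\int f_n\mathcal L_n\psi_n\,d\nu_n=-\int f_n'\xi_1^n\,d\nu_n$. Expanding the square and using (8) and (13), we obtain

$$
\frac1n\ge\int\Big(|\nabla^2\psi_n|^2_{\rm HS}+\ell|\xi^n|^2+U_n''(\xi_1^n)^2+f_n'(\theta-2\xi_1^n)\Big)d\nu_n.
$$

By (12), the integrand equals

$$
|\nabla^2\psi_n|^2_{\rm HS}+(\ell-\ell_*)|\xi^n|^2+\ell_*|\xi^n-\theta e_1|^2+U_n''(\xi_1^n-\theta)^2+r_n(\theta-2\xi_1^n).
$$

The fourth term is non-negative. The fifth is at least $-r_n\theta-2r_n^2/\ell_*-\frac{\ell_*}2(\xi_1^n-\theta)^2$. The densities of $\nu_n$ with respect to the finite measure $e^{-W}du$ lie in $[e^{-2K},1]$. Consequently

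$$
\int\Big(|\nabla^2\psi_n|^2_{\rm HS}+(\ell-\ell_*)|\xi^n|^2+\frac{\ell_*}2|\xi^n-\theta e_1|^2\Big)e^{-W}du\ \longrightarrow\ 0. \tag{14}
$$

All three terms are non-negative. The third shows that $\xi^n$ converges in $L^2(e^{-W}du)$ to the non-zero field $\theta(T_1)e_1$. The second then forces $\ell=\ell_*$.

**Uniqueness.** By (14), $\nabla\psi_n\to(DT)^{-1}\theta(T_1)e_1$ and $\nabla^2\psi_n\to0$ in $L^2_{\rm loc}$. The limiting field has zero distributional derivative, so it is a constant vector. The same argument applies to each coordinate. Collecting these vectors as the columns of a matrix $B_0$ gives

$$
DT(u)\,B_0=\operatorname{diag}\big(\theta(T_i(u))\big)\qquad\text{for all }u.
$$

In particular $B_0$ is invertible. The map $\widetilde T(v)=T(B_0v)$ satisfies $\partial_j\widetilde T_i=\delta_{ij}\theta(\widetilde T_i)$. Thus $\widetilde T_i$ depends only on $v_i$ and solves $t'=\theta(t)$. Hence $\widetilde T(v)=T_\theta(v+u_0)$ for some $u_0$. ∎

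## Appendix D. Proof of Theorem 2

Let $k(m)=\mathrm{KL}(T_\#\mathcal N(m,\sigma^2I)|\pi_Q)$. This function is non-negative, and it is smooth by (2). It tends to infinity with $|m|$. Indeed, the unit ball around $m$ has fixed mass under the Gaussian and vanishing mass under $(T^{-1})_\#\pi_Q$.

**Two functions of one variable.** Since $F_Q$ is continuous and not convex, there are rational vectors $u_0,v$ with $F_Q(u_0+v)+F_Q(u_0-v)<2F_Q(u_0)$. For all small $\sigma$, the same inequality holds for $k$. Fix such a $\sigma$ and put

$$
\Phi(y)=k(u_0+yv)+k(u_0-yv),\qquad y\in\mathbb R.
$$

The set $\mathcal Z$ of minimisers of $\Phi$ is non-empty, compact and symmetric, and it excludes $0$. Let $z>0$ and $z'$ be the least and greatest absolute values of its elements.

Since $k$ tends to infinity, $\partial_{11}k(u_1)>0$ at some rational point $u_1$. For a small rational $\delta>0$, the non-negative even function

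$$
\Psi(y)=k(u_1+\delta ye_1)+k(u_1-\delta ye_1)
$$

is strictly convex on $[-2z',2z']$. Put $\Delta=\Psi(2z)-\Psi(0)>0$.

**The reduction.** For a 3-regular graph on $d$ vertices and a rational $\alpha>0$, let

$$
E(y)=\sum_i\Phi(y_i)+\alpha\sum_{\{i,j\}\text{ edge}}\Psi(y_i+y_j),\qquad y\in\mathbb R^d.
$$

Let $\mu$ be the least number of uncut edges. For $y\in\mathcal Z^d$, an edge contributes at least $\alpha\Psi(2z)$ if its two signs agree, and at least $\alpha\Psi(0)$ otherwise. Both bounds are equalities on $\{\pm z\}^d$. Thus

$$
\min_{\mathcal Z^d}E=d\,E_0+\alpha\Delta\mu,\qquad E_0=\min\Phi+\tfrac32\alpha\Psi(0). \tag{15}
$$

Choose $r>0$ so that moving two points of $\mathcal Z$ by at most $r$ each changes $\Psi$ of their sum by at most $c_0\Delta/4$. There is $c_1>0$ such that $\Phi\ge\min\Phi+c_1$ at distance greater than $r$ from $\mathcal Z$. Fix $\alpha$ with $3\alpha\Psi(2z')\le c_1$. None of these choices depends on the graph.

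Given $y\in\mathbb R^d$, round each coordinate to a nearest point of $\mathcal Z$. A coordinate that moves by more than $r$ lowers its own term by at least $c_1$. It raises its three edge terms by at most $3\alpha\Psi(2z')\le c_1$ in total, since $\Psi\ge0$. Each remaining edge term rises by at most $\alpha c_0\Delta/4$, and there are $3d/2$ edges. Hence

$$
0\le\min_{\mathcal Z^d}E-\min_{\mathbb R^d}E\le\tfrac38\alpha\Delta c_0d. \tag{16}
$$

The function $E/((2+3\alpha)d)$ is a convex combination of $5d$ terms, each equal to $k$ evaluated at a rational affine function of $y$. It is therefore an objective of the stated form. Rescaling $y$ by a fixed integer ensures $|x(s)|_{\rm op}\le1$, and a radius $\mathrm R=O(d)$ contains the rescaled set $\mathcal Z^d$.

Take $\varepsilon=\alpha\Delta c_0/(4(2+3\alpha))$. By (15) and (16), an $\varepsilon$-estimate of the minimum determines $\mu$ to within $\frac58c_0d$. Replacing $E_0$ and $\Delta$ by fixed, sufficiently accurate rationals keeps the error below $c_0d$. This proves NP-hardness.

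The last assertion of the theorem follows from Theorem 1 and Lemma 1. ∎

## Appendix E. Proof of Theorem 3

For $\varsigma\ge0$, let $\eta(\varsigma)=\mathbb E(\varsigma|Z_1|-1)_+$. This function is increasing. Gaussian tail estimates give $\eta(\varsigma)\le\varsigma e^{-1/(2\varsigma^2)}$, and $\log\eta(\varsigma)\sim-1/(2\varsigma^2)$ as $\varsigma\to0$.

**Lower bound.** Let $T$ be $(K,0)$-convexifying. After precomposing with an affine map, we may assume that $q=\mathcal N(0,I)$. The function $W$ is convex and $e^{-W}$ is integrable, so $W$ grows at least linearly. Hence $r\mapsto\mathbb EW(rZ)-M\log r$ attains its minimum on $(0,\infty)$.

Replacing $T$ by $T(r\,\cdot)$ at the minimising $r$ can only lower (2). We may therefore assume that the minimum is at $r=1$. The first-order condition and Gaussian integration by parts give

$$
\mathbb E\,\Delta W(Z)=\mathbb E[Z\cdot\nabla W(Z)]=M.
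$$

Both steps are justified because $\Delta W\ge0$ and, by convexity, $\nabla W$ grows at most exponentially.

Evaluate (3) at the point $Z$, with $v$ an independent standard Gaussian. Taking expectations and using the second inequality in (9), we obtain

$$
\sum_i\mathbb E|\nabla^2T_i(Z)|_{\rm HS}\le9M/K.
$$

Let $p_i(u)=\mathbb ET_i(Z)+u\cdot\mathbb E\nabla T_i(Z)$ and $\epsilon_i=\mathbb E|T_i(Z)-p_i(Z)|$. Apply the first inequality in (9) to $T_i-p_i$, and then to $\nabla T_i$. This gives

$$
\sum_i\epsilon_i\le\frac{9\pi^2M}{4K}\le\frac{23M}K.
$$

Thus all but at most $23M/\log K$ indices satisfy $\epsilon_i\le(\log K)/K$.

Fix such an index, and let $\varsigma_i$ be the standard deviation of the Gaussian variable $p_i(Z)$. The quantity $\mathbb E(|p_i(Z)|-1)_+$ is an even convex function of the mean of $p_i(Z)$. Since $|T_i|<1$,

$$
\eta(\varsigma_i)\le\mathbb E(|p_i(Z)|-1)_+\le\epsilon_i.
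$$

Hence $\varsigma_i^2\le(1+o(1))/(2\log K)$. Here and below, $o(1)$ depends only on $K$.

Let $\bar p_i$ be $p_i$ clipped to $[-1,1]$. Then $\operatorname{Var}\bar p_i(Z)\le\varsigma_i^2$ and $\mathbb E(T_i(Z)-\bar p_i(Z))^2\le2\epsilon_i$. Therefore

$$
\operatorname{Var}T_i(Z)\le(\varsigma_i+\sqrt{2\epsilon_i})^2\le\frac{1+o(1)}{2\log K}.
$$

Gaussians maximise entropy for a given variance. So the KL divergence of the law of $T_i(Z)$ from the uniform law on $(-1,1)$ is at least

$$
\frac12\log\frac2{\pi e\operatorname{Var}T_i(Z)}\ge\frac12\log\frac{4\log K}{\pi e}-o(1).
$$

The divergence from a product measure is at least the sum of the marginal divergences. Summing over the selected indices proves the lower bound, since $\log\log K/\log K\to0$.

**Upper bound.** By (10) and the bound $\cosh Ku/\cosh K\le2e^{K(|u|-1)}$,

$$
-\log t_K'(u)\le\log\coth K+K(|u|-1)_++\log\big(1+2e^{-K(1-|u|)_+}\big).
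$$

Take $u=\varsigma Z_1$ with $\varsigma^2=1/(2\log K)$. The first term tends to zero. The second has mean $K\eta(\varsigma)\le\varsigma$. The third is bounded and tends to zero in probability. By (2), the divergence per coordinate is at most $\frac12\log\frac2{\pi e\varsigma^2}+o(1)$, as required. ∎

## Appendix F. Proof of Theorem 4

The constants $C$ below do not depend on $n$, $N$, $s$ or $\lambda$.

**Regularity.** By (4), there is $c_2>0$ such that $\nabla^2F_Q\succeq c_2\Theta^2$ for every $Q=\bar Q^n(s,\cdot)$. We may take $c_2=\ell'-L/\tau$ in case (a), and $c_2=2-R_{\widehat Q}/\tau$ in case (b). Hence $k_n(s,\cdot)$ is convex on $\mathbb R^M$, and strongly convex on bounded sets uniformly in $n$ and $s$. Since $\rho_n\ge(1-\gamma)\rho$, Assumption 3 makes every $J_n$ $\kappa$-strongly convex on $\mathfrak B(\mathrm R)$ for one constant $\kappa>0$.

In the critic term of (2), differentiate the Gaussian density. In the entropy term, use $\partial_iW=-\theta'$ and $\partial_{ii}W=-\theta\theta''$. Together with (1), this gives

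$$
\nabla_m^2k_n\preceq\beta I,\qquad|\nabla_mk_n|\le C,\qquad|\nabla_mk_{n+1}-\nabla_mk_n|\le C\lambda.
$$

The measure $\rho_{n+1}-\rho_n$ has total variation at most $2\chi\lambda$, so $|\nabla J_{n+1}-\nabla J_n|\le C\lambda$.

**Tracking.** Each projected gradient map is a contraction on the ball with factor $r=1-h\kappa$. Thus $\delta_n=|w^{n+1}-w^n|$ satisfies $\delta_n\le r\delta_{n-1}+C\lambda$, and so

$$
\delta_n\le C(\lambda+r^n). \tag{17}
$$

The vector $\nabla J_{n+1}(w^{n+1})-\nabla J_{n+1}(w^n)+(w^n-w^{n+1})/h$ is a subgradient at $w^{n+1}$ of $J_{n+1}$ restricted to the ball. Its norm is at most $2\delta_n/h$. Strong convexity gives $J_{n+1}(w^{n+1})-\min J_{n+1}\le C\delta_n^2$.

Write $m^n=m_{w^n}(s)$ and $\Gamma_n(s)=k_n(s,m^n)-\underline k_n(s)$, so that $0\le\Gamma_n\le C$. For $n\ge1$ we have shown that $\int\Gamma_n\,d\rho_n\le\varepsilon_\dagger^n+C\delta_{n-1}^2$. By Cauchy–Schwarz, Assumption 2, the bound $\rho_n\ge(1-\gamma)\rho$ and (17),

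$$
\int\Gamma_n^{1/2}\,d^{\pi^\dagger}_\rho(ds)\le C\big((\varepsilon_\dagger^n)^{1/2}+\lambda+r^{n-1}\big),\qquad n\ge1. \tag{18}
$$

**Value bound.** Define

$$
g_n(s)=\int\widehat Q^n(s,a)\,(\pi_{w^n}-\pi^\dagger)(da|s)-\tau\big(\mathrm H(\pi_{w^n}(\cdot|s))-\mathrm H(\pi^\dagger(\cdot|s))\big).
$$

Both policies have bounded entropy. With the exact critic in place of $\widehat Q^n$, the Bellman equations identify this expression with $(I-\gamma P_{\pi^\dagger})(V_\tau^{\pi_{w^n}}-V_\tau^{\pi^\dagger})$, where $P_{\pi^\dagger}$ is the state kernel of $\pi^\dagger$. Hence

$$
(1-\gamma)\big(V_\tau^{\pi_{w^n}}(\rho)-V_\tau^{\pi^\dagger}(\rho)\big)\le\int g_n(s)\,d_\rho^{\pi^\dagger}(ds)+2\varepsilon_{\rm crit}. \tag{19}
$$

Fix $s$ and let $D_n(m)=k_n(s,m)-\mathrm{KL}(\pi^\dagger|\pi^n)(s)$. The normalising constant of $\pi^n$ cancels in $D_n$. So (1) gives $g_n=\tau D_n(m^n)+\lambda^{-1}(D_{n+1}-D_n)(m^n)$, that is,

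$$
g_n=\tau D_n(m^n)+\frac{D_{n+1}(m^{n+1})-D_n(m^n)}\lambda+\frac{k_{n+1}(s,m^n)-k_{n+1}(s,m^{n+1})}\lambda .
$$

The first term is at most $\tau\Gamma_n\le C\Gamma_n^{1/2}$. The second telescopes, and its sum is at most $C/\lambda$. For the third, smoothness on $\mathbb R^M$ gives $|\nabla_mk_{n+1}(s,m^{n+1})|^2\le2\beta\Gamma_{n+1}$. By (17), this term is at most

$$
\frac1\lambda\Big((2\beta\Gamma_{n+1})^{1/2}\delta_n+\frac\beta2\delta_n^2\Big)\le C\Big(\Gamma_{n+1}^{1/2}+\lambda+\frac{r^n}\lambda\Big).
$$

Sum over $n<N$. The bounded terms $\Gamma_0^{1/2}$ and $\Gamma_N^{1/2}$ are absorbed into $C/\lambda$, because $\lambda\le1/\tau$. We obtain

$$
\sum_{n<N}g_n\le C\Big(\frac1\lambda+N\lambda+\sum_{n=1}^{N-1}\Gamma_n^{1/2}\Big).
$$

Integrating against $d_\rho^{\pi^\dagger}$, applying (18) and (19), and dividing by $N$ proves the theorem. ∎
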